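# Sharp noise-dependent learning rates of vector-valued ranking with least square loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the sample error of kernel regularized ranking with least square loss and labels in a Hilbert space. For every continuous operator-valued kernel it is governed by the largest total leverage of $n$ points, where $n$ is the sample size $m$ multiplied by the normalized risk. The projected regularized scheme attains this bound, and a lower bound with absolute constants holds for all estimators. With covering exponent $s$, approximation exponent $\beta$ and noise level $\sigma^2$, we obtain the rate $(\sigma^{2p}/m)^{\beta/(\beta+p)}+m^{-\beta/(\beta+p-\beta p)}$, where $p=\min\{s,2\}/2$. This rate is minimax optimal for $s<2$. At low noise and for $\beta,p<1$ it is faster than any rate that eigenvalue decay alone can give.

**Key Words:** Vector ranking, least square loss, vector-valued RKHS, leverage, low noise, minimax rate

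## 1 Introduction

A ranking algorithm learns a scoring function whose differences reproduce the differences of the labels (see [2]). For real labels and a reproducing kernel Hilbert space (RKHS), the regularized least square ranking scheme was analyzed in [10] and [24]. Liu, Sheng and Ye [16] extended it to labels in a Hilbert space. They bounded its error through the covering numbers and the approximation error of a vector-valued RKHS. The resulting rate is always slower than $m^{-2/7}$.

More is known for regression. Optimal rates at a fixed noise level are given in [22] for scalar kernels, in [8] for trace class kernels and in [15] for scalar multiples of a fixed operator. Bounds that improve as the noise decreases are given in [21, 23], and for several outputs in [19]. The closest result is that of Jun, Cutkosky and Orabona [14]. Their bound is the minimum of one that uses the capacity and one that uses the noise level.

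We show that these two effects combine: the capacity has to be paid for only on as many points as the total loss can fill. We also show that the resulting sample error is optimal for each individual kernel, whatever the dimension of the labels.

### 1.1 Vector-valued ranking

Let $X$ be a compact metric space and $\Lambda\ne\{0\}$ a real separable Hilbert space with norm $\|\cdot\|$. Let $\mathcal H$ be a $\Lambda$-valued RKHS whose kernel $K$ is continuous in operator norm. We write $K_x\xi=K(\cdot,x)\xi$, so that $f(x)=K_x^*f$, and put $k=\max_x\|K_x\|$. The operators $K(x,x)$ need not be compact.

Let $M_\Lambda=\{y:\|y\|\le M\}$, and let $z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be drawn independently from a distribution $\rho$ on $Z=X\times M_\Lambda$. The scheme of [16] is

$$f_{z,\lambda}=\arg\min_{f\in\mathcal H}\ \frac1{m(m-1)}\sum_{i\ne j}\|(y_i-y_j)-(f(x_i)-f(x_j))\|^2+\lambda\|f\|_{\mathcal H}^2.\tag1$$

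We also use two estimators built from it. For an index set $S$ and $a>0$ put

$$J_{S,a}(f,b)=\sum_{i\in S}\|y_i-f(x_i)-b\|^2+a\|f\|_{\mathcal H}^2,\qquad f\in\mathcal H,\ b\in\Lambda.\tag2$$

Let $\pi$ be the metric projection onto $M_\Lambda$. Define $g_{S,a}=\pi\circ(f+b)$, where $(f,b)$ is the unique minimizer of (2). For $S=\emptyset$ we take $(f,b)=(0,0)$. With $a_\lambda=\lambda(m-1)/2$, Lemma 2.1 gives

$$\hat f_{z,\lambda}:=\pi\circ\Big(f_{z,\lambda}+\frac1m\sum_{i=1}^m\big(y_i-f_{z,\lambda}(x_i)\big)\Big)=g_{\{1,\dots,m\},a_\lambda}.\tag3$$

So $\hat f_{z,\lambda}$ is the solution of (1), recentered and projected.

The second estimator has no tuning parameter. Let $m_1=\lceil m/2\rceil$ and $\lambda_j=2^j/m$ for $j\in\mathbb Z$. Put

$$\bar f_z=\sum_{j\in\mathbb Z}\ \sum_{S\subset\{1,\dots,m_1\}}w_{S,j}\,g_{S,a_{\lambda_j}},\qquad w_{S,j}\propto\frac1{1+j^2}\exp\Big(-\frac1{32M^2}\sum_{i>m_1}\|y_i-g_{S,a_{\lambda_j}}(x_i)\|^2\Big),\tag4$$

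where the weights sum to one.

### 1.2 The learning rate

The expected error is

$$\mathcal E_\rho(f)=\int_Z\int_Z\|(y-f(x))-(y'-f(x'))\|^2\,d\rho(x,y)\,d\rho(x',y').$$

It is minimized by $f_\rho(x)=\int y\,d\rho(y|x)$, and we call $\mathcal E_\rho(f_\rho)$ the noise level. Put

$$\Delta_\rho(f)=\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho),\qquad D(f_\rho,\lambda)=\min_{f\in\mathcal H}\big(\Delta_\rho(f)+\lambda\|f\|_{\mathcal H}^2\big).$$

The space $\mathcal H$ has logarithmic complexity exponent $s>0$ if the covering numbers of its unit ball in $C(X,\Lambda)$ satisfy

$$\log\mathcal N(\eta)\le c_s\eta^{-s},\qquad\eta>0.\tag5$$

This is the form in which the condition is used in the proofs of [16]. Theorem 1.1 of [16] assumes (5), $\mathcal E_\rho(f_\rho)>0$ and $\lambda\le k^2D(f_\rho,\lambda)$. It states that for small $\delta$, with confidence $1-\delta$,

$$\sqrt{\mathcal E_\rho(f_{z,\lambda})}-\sqrt{\mathcal E_\rho(f_\rho)}\le\frac{96k^2M\log(4/\delta)\,D(f_\rho,\lambda)^{1/4}}{\lambda\,m^{1/(s+2)}}+\frac{D(f_\rho,\lambda)}{\sqrt{\mathcal E_\rho(f_\rho)}}.\tag6$$

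We use a capacity that is finite for every kernel. For a nonzero finite measure $\mu$ on $X$ and $a>0$, define the leverage

$$h_{\mu,a}(x)=\sup\Big\{\|f(x)+b\|^2:\ f\in\mathcal H,\ b\in\Lambda,\ \int\|f+b\|^2d\mu+a\|f\|_{\mathcal H}^2\le1\Big\}\tag7$$

and the largest total leverage of at most $n$ points,

$$\Gamma(n,a)=\sup\Big\{\sum_{i=1}^lh_{\mu,a}(x_i):\ \mu=\delta_{x_1}+\dots+\delta_{x_l},\ 1\le l\le n\Big\}.\tag8$$

We always have $1\le\Gamma(n,a)\le n$.

**Theorem 1.1.** Let $K$ be any kernel as in Section 1.1, let $\lambda>0$, and let $n\ge1$ be an integer. Put $\Gamma_n=\Gamma(n,a_\lambda)$ and

$$\mathcal P_n=\big\{\rho:\ \mathcal E_\rho(f_\rho)+D(f_\rho,\lambda)\le nM^2/m\big\}.$$

There are absolute constants $C,c>0$ such that the following hold.

(i) If $\Gamma_n\le n/4$ and $\rho\in\mathcal P_n$, then

$$E\,\Delta_\rho(\hat f_{z,\lambda})\le D(f_\rho,\lambda)+36\,\Gamma_n\frac{M^2}m.\tag9$$

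(ii) If in addition $\lambda=\lambda_j$, then for $0<\delta<1$, with confidence $1-\delta$,

$$\Delta_\rho(\bar f_z)\le C\Big(D(f_\rho,\lambda)+\Big(\Gamma_n+\log\frac{2+|j|}\delta\Big)\frac{M^2}m\Big).\tag{10}$$

(iii) For every $n\le2m$ and every estimator $f_z$ there is $\rho\in\mathcal P_n$ with

$$E\,\Delta_\rho(f_z)\ge D(f_\rho,\lambda)+(c\,\Gamma_n-1)\frac{M^2}m.\tag{11}$$

Under (5) this gives an explicit rate. From now on, whenever (5) is assumed, we put $p=\min\{s,2\}/2$ and

$$A=\frac{4^sc_s}{\log2}\int_0^\infty\frac{dv}{v^p(1+v)^2}\quad\text{if }s<2,\qquad A=4k^2\quad\text{if }s\ge2.$$

**Theorem 1.2.** Let $0<\beta\le1$, $c_\beta>0$ and $0\le\sigma^2\le2M^2$. Let $\mathcal Q$ be the set of all $\rho$ with $\mathcal E_\rho(f_\rho)\le\sigma^2$ and $D(f_\rho,\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$. Assume (5) and put

$$r=\max\Big\{\Big(\frac{\sigma^{2p}}m\Big)^{\frac\beta{\beta+p}},\ m^{-\frac\beta{\beta+p-\beta p}}\Big\}.\tag{12}$$

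(i) There are $B,C$, depending only on $A,p,\beta,c_\beta,M$, such that every $\rho\in\mathcal Q$ satisfies $E\,\Delta_\rho(\hat f_{z,\lambda})\le Cr$ for $\lambda=Br^{1/\beta}$ and, with confidence $1-\delta$,

$$\Delta_\rho(\bar f_z)\le C\Big(r+\frac{\log(2/\delta)}m\Big).\tag{13}$$

(ii) For each $s\in(0,2)$ there is a kernel on $[0,1]$ that satisfies (5) with some $c_s$ and has the following property. For every estimator $f_z$ and every $0<\delta\le1/16$ there is $\rho\in\mathcal Q$ such that, with probability greater than $\delta$,

$$\Delta_\rho(f_z)\ge c\min\Big\{1,\ r+\frac{\log(2/\delta)}m\Big\}.$$

Here $c>0$ depends only on $s,\beta,c_\beta,M$.

Finally, we sharpen (6) for the unmodified solution of (1).

**Theorem 1.3.** Assume (5). There is an absolute constant $C_0$ such that, if $0<\delta<1$ and

$$\lambda m\ge C_0k^2\Big(s+\log\frac{2+c_s\lambda^{-s/2}}\delta\Big),\tag{14}$$

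then with confidence $1-\delta$,

$$\Delta_\rho(f_{z,\lambda})\le2D(f_\rho,\lambda)+\frac{C_0M^2}m\Big(A\Big(\frac{\mathcal E_\rho(f_\rho)}{\lambda M^2}\Big)^p+\log\frac2\delta\Big).\tag{15}$$

We compare these results with earlier ones.

- Dividing (15) by $2\sqrt{\mathcal E_\rho(f_\rho)}$ gives (6) with the same second term. For fixed $\rho$, the first term becomes $O\big((\lambda^{-p}+\log(2/\delta))/m\big)$. Condition (14) holds for large $m$ whenever the right side of (6) tends to zero. If $D(f_\rho,\lambda)\asymp\lambda^\beta$, the rate improves from $m^{-4\beta/((4+3\beta)(s+2))}$ to $m^{-\beta/(\beta+p)}$. The latter exponent is the familiar one from regression [8, 15, 22]. The new features are the dependence on the noise and the optimality for every operator-valued kernel.

- Let $L_K$ be the integral operator of a scalar kernel. For $f_\rho$ in the range of $L_K^{\beta/2}$ and $\operatorname{tr}L_K^p<\infty$, the rate of [14] in expectation is
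$$\min\Big\{\Big(\frac{\sigma^2}m\Big)^{\frac\beta{\beta+1}}+m^{-\beta},\ m^{-\frac\beta{\beta+p}}\Big\}.\tag{16}$$
If $\beta,p<1$ and $\sigma\le m^{-\alpha}$ for some $\alpha>0$, then (12) is smaller than (16) by a power of $m$. For $\beta=p=1/2$ and $\sigma=0$ the two rates are $m^{-2/3}$ and $m^{-1/2}$. The gain uses (5) in an essential way: Lemma 2.7 shows that for $\sigma=0$ no estimator improves (16) uniformly under the assumptions of [14]. For $\beta=p=1$, (12) reduces to the rate $\sigma/\sqrt m+1/m$ of [21].

- The assumption $\mathcal E_\rho(f_\rho)>0$ is not needed. Let $r_0=m^{-\beta/(\beta+p-\beta p)}$. Then $r=r_0\max\{1,\sigma^2/r_0\}^{\beta p/(\beta+p)}\le r_0+\sigma\sqrt{r_0}$. Taking $\sigma^2=\mathcal E_\rho(f_\rho)$ in (13) gives, uniformly in the noise level,
$$\sqrt{\mathcal E_\rho(\bar f_z)}-\sqrt{\mathcal E_\rho(f_\rho)}\le C\sqrt{r_0+\log(2/\delta)/m}.$$

- For scalar kernels, apart from the free constant $b$, (7) is the ridge leverage score [3] and (8) is the maximum effective dimension studied in [13]. A related quantity gives lower bounds for scalar kernel bandits [17]. For vector labels, (8) adds up operator norms rather than traces. For example, $K=\kappa\,\mathrm{Id}$ has the same $\Gamma$ as the scalar kernel $\kappa$, as one sees by applying (7) to $\langle f(\cdot),e\rangle$ for unit vectors $e$.

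- The class $\mathcal P_{2m}$ contains all distributions, since $\mathcal E_\rho(0)\le2M^2$. If $\Gamma_n>n/4$, then by (11) the sample error is at least of the order of the risk level $nM^2/m$ itself, up to $M^2/m$. In that case one applies (9) with a larger $n$, and we claim optimality only in the sense of Theorem 1.2. For $s\ge2$, the kernels of Theorem 1.2(ii) with exponents $s'\uparrow2$ show that $p=1$ cannot be replaced by a smaller number. The estimator (3) is as cheap as (1), whereas we have no efficient algorithm for (4).

## 2 Proofs

We first state two known moment inequalities. Let $l\ge1$ be an integer, $B_i$ self-adjoint operators in the Schatten class of order $2l$, and $\epsilon_i$ independent uniform signs. The noncommutative Khintchine inequality (see [7]) gives

$$E\operatorname{tr}\Big(\sum_i\epsilon_iB_i\Big)^{2l}\le(2l)^l\operatorname{tr}\Big(\sum_iB_i^2\Big)^l.\tag{17}$$

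Let $\psi_1,\dots,\psi_n$ be independent copies of a bounded random element $\psi$ of a separable Hilbert space. The moment form of Talagrand's inequality [11, Proposition 3.1] gives, for $q\ge1$ and an absolute $C$,

$$\Big(E\Big\|\frac1n\sum_i\psi_i-E\psi\Big\|^q\Big)^{2/q}\le C\Big(\frac{E\|\psi\|^2}n+\frac qn\sup_{\|f\|\le1}E\langle f,\psi\rangle^2+\frac{q^2}{n^2}\sup\|\psi\|^2\Big).\tag{18}$$

We write $\mathcal R(g)=\int\|y-g(x)\|^2d\rho$ and $d(g)=\int\|g-f_\rho\|^2d\rho_X$, so that $\mathcal R(g)=\mathcal R(f_\rho)+d(g)$. The population part of the first lemma is Lemma 2.1 of [16].

**Lemma 2.1.** Identity (3) holds. For square integrable $f$ we have $\mathcal E_\rho(f)=2\min_b\mathcal R(f+b)$ and

$$\Delta_\rho(f)=2\min_{b\in\Lambda}d(f+b)=\iint\|(f-f_\rho)(x)-(f-f_\rho)(x')\|^2d\rho_X(x)\,d\rho_X(x').\tag{19}$$

*Proof.* Independent copies $V,V'$ of a random vector satisfy $E\|V-V'\|^2=2\min_bE\|V-b\|^2$. Apply this to $y-f(x)$ and to $(f-f_\rho)(x)$.

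Similarly, $\sum_{i\ne j}\|v_i-v_j\|^2=2m\min_b\sum_i\|v_i-b\|^2$, and the minimum is attained at the mean. Hence the functional in (1) equals $\frac2{m-1}\min_bJ_{\{1,\dots,m\},a_\lambda}(f,b)$, which gives (3). ∎

Let $f_\lambda$ attain $D=D(f_\rho,\lambda)$, and let $g_\lambda=f_\lambda+b$ with the optimal $b$ in (19). Then

$$2d(g_\lambda)+\lambda\|f_\lambda\|_{\mathcal H}^2=D,\qquad2\mathcal R(f_\rho)=\mathcal E_\rho(f_\rho).\tag{20}$$

Three properties follow directly from (7):

- $h_{\mu,a}$ is nonincreasing in $\mu$ and in $a$;
- $h_{\mu,ca}\ge h_{\mu,a}/c$ for $c\ge1$;
- $1/l\le h_{\mu,a}(x_i)\le1$ if $\mu=\delta_{x_1}+\dots+\delta_{x_l}$.

**Lemma 2.2.** For a probability measure $\nu$ put $\bar K_x=K_x-\int K_{x'}\,d\nu(x')$ and $C_\nu=\int\bar K_x\bar K_x^*\,d\nu$. Then

$$h_{\nu,t}(x)=1+\|(C_\nu+t)^{-1/2}\bar K_x\|^2.\tag{21}$$

Under (5), the spectral subspace of $C_\nu$ for $(u,\infty)$, $u>0$, has dimension

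$$N_\nu(u)\le\frac{4^sc_s}{\log2}\,u^{-s/2},\tag{22}$$

and every nonzero finite measure $\mu$ satisfies

$$\int h_{\mu,a}\,d\mu\le1+A\big(\mu(X)/a\big)^p.\tag{23}$$

In particular, $\Gamma(n,a)\le1+A(n/a)^p$.

*Proof.* Put $b'=b+\int f\,d\nu$ and $v=(C_\nu+t)^{1/2}f$. The constraint in (7) becomes $\|b'\|^2+\|v\|_{\mathcal H}^2\le1$. Moreover $f(x)+b=b'+Fv$ with $F=\bar K_x^*(C_\nu+t)^{-1/2}$. So the supremum is $\|I+FF^*\|=1+\|F\|^2$, which is (21).

Take a subspace of finite dimension $N$ in the spectral subspace, with the Euclidean norm $|f|=\langle C_\nu f,f\rangle^{1/2}$. On it, $\sqrt u\,\|f\|_{\mathcal H}\le|f|\le\|f\|_{C(X,\Lambda)}$. Thus the ball $\{|f|\le\sqrt u\}$ lies in the unit ball of $\mathcal H$. By comparing volumes, it contains $2^N$ points at mutual distances greater than $\sqrt u/2$. Hence $2^N\le\mathcal N(\sqrt u/4)$, which gives (22).

For (23), put $\nu=\mu/\mu(X)$ and $t=a/\mu(X)$. By scaling, $\int h_{\mu,a}\,d\mu=\int h_{\nu,t}\,d\nu$. Since $\|\bar K_x\|\le2k$, this is at most $1+4k^2/t$, which settles the case $s\ge2$. For $s<2$ we bound the operator norm in (21) by the Hilbert–Schmidt norm and use (22):

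$$\int h_{\nu,t}\,d\nu-1\le\operatorname{tr}C_\nu(C_\nu+t)^{-1}=\int_0^\infty\frac{t\,N_\nu(u)}{(u+t)^2}\,du\le At^{-p}.\qquad∎$$

The next lemma is the core of the upper bounds. Leave-one-out analysis of ridge regression is classical (see [18, 23]), and a sum of truncated losses weighted by leverages also appears in [14]. What differs here is the way that sum is bounded.

**Lemma 2.3.** Let $(x_i,y_i)_{i\in S}$ be any finite family in $Z$. Let $a>0$, $n\ge1$, $\Gamma=\Gamma(n,a)$ and $\ell_i=\|y_i-g_{S\setminus\{i\},a}(x_i)\|^2$. Then

$$\Big(1-\frac{2\Gamma}n\Big)\sum_{i\in S}\ell_i\le\min J_{S,a}+8M^2\Gamma.\tag{24}$$

*Proof.* We may assume $S\ne\emptyset$. For a pair $\phi=(f,b)$ write $\phi(x)=f(x)+b$, and let

$$Q(\phi,\phi')=\sum_{j\in S}\langle\phi(x_j),\phi'(x_j)\rangle+a\langle f,f'\rangle_{\mathcal H}.$$

Put $h_i=h_{\mu,a}(x_i)$ with $\mu=\sum_{j\in S}\delta_{x_j}$. Let $\phi_S$ and $\phi_i$ be the minimizers of (2) for $S$ and $S\setminus\{i\}$. Put $e_i=y_i-\phi_i(x_i)$ and $r_i=y_i-\phi_S(x_i)$.

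Subtracting the two normal equations gives $Q(\phi_S-\phi_i,\phi)=\langle e_i,\phi(x_i)\rangle$ for all $\phi$. Take $\phi=\phi_S-\phi_i$, for which $\phi(x_i)=e_i-r_i$. By (7),

$$\|e_i-r_i\|^2\le h_iQ(\phi,\phi)\le h_i\|e_i\|\,\|e_i-r_i\|.$$

So $\|r_i\|\ge(1-h_i)\|e_i\|$. The projection gives $\ell_i\le\min\{\|e_i\|^2,4M^2\}$. Therefore $\|r_i\|^2\ge(1-h_i)^2\ell_i\ge(1-2h_i)\ell_i$, and

$$\sum_i\ell_i\le\min J_{S,a}+2\sum_ih_i\ell_i.$$

Consider the $n$ indices with the largest $h_i$, or all indices if $|S|\le n$. Deleting the other points can only increase their leverages, so their $h_i$ sum to at most $\Gamma$. Every remaining index then has $h_i\le\Gamma/n$. Hence

$$\sum_ih_i\ell_i\le4M^2\Gamma+\frac\Gamma n\sum_i\ell_i,$$

and (24) follows. ∎

To pass to high confidence we average over sample splits, as in [5], and use Gibbs weights, as in [9]. A different conversion of leave-one-out bounds is given in [1].

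Put $\xi_i(g)=\|y_i-g(x_i)\|^2-\|y_i-f_\rho(x_i)\|^2$ and $\eta=1/(32M^2)$. A fixed $g:X\to M_\Lambda$ satisfies $|\xi_i(g)|\le4M^2$, $E\xi_i(g)=d(g)$ and $E\xi_i(g)^2\le16M^2d(g)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$Ee^{-\eta\xi_i(g)}\le e^{-\eta d(g)/2},\qquad Ee^{\eta\xi_i(g)}\le e^{3\eta d(g)/2}.\tag{25}$$

We write $E_S$ for the uniform average over all $S\subset\{1,\dots,m_1\}$.

**Lemma 2.4.** Under the assumptions of Theorem 1.1(i), put $\varepsilon=D+M^2\Gamma_n/m$ and

$$I=\{i\le m_1:\|g_\lambda(x_i)-f_\rho(x_i)\|\le M\},\qquad\tilde g_S=g_{S\cap I,a_\lambda}.$$

There is an absolute $C$ such that for $t>0$, with probability at least $1-3e^{-t}$,

$$M^2(m_1-|I|)\le m\varepsilon+M^2t,\qquad E_S\,d(\tilde g_S)\le C\Big(\varepsilon+\frac{M^2t}m\Big).\tag{26}$$

*Proof.* By (20), each $i\le m_1$ lies outside $I$ with probability at most $\varepsilon/(2M^2)$. So $Ee^{m_1-|I|}\le e^{m\varepsilon/M^2}$, and the first bound fails with probability at most $e^{-t}$.

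Put $\theta=2\Gamma_n/n\le1/2$ and

$$\zeta_i=\mathbf 1_{\{i\in I\}}\big(\xi_i(g_\lambda)+\theta\|y_i-f_\rho(x_i)\|^2\big).$$

For $i\in I$ we have $|\xi_i(g_\lambda)|\le5M\|g_\lambda(x_i)-f_\rho(x_i)\|$. Also $\theta\mathcal R(f_\rho)\le\varepsilon$, because $\rho\in\mathcal P_n$. Hence $|\zeta_i|\le7M^2$, $E\zeta_i\le3\varepsilon/2$ and $E\zeta_i^2\le29M^2\varepsilon$. It follows that $Ee^{\eta\zeta_i}\le e^{3\eta\varepsilon}$. Outside an event of probability at most $e^{-t}$,

$$\sum_{i\le m_1}\zeta_i\le3m\varepsilon+32M^2t.$$

Apply Lemma 2.3 to $S\cap I$ and bound $\min J$ by its value at $g_\lambda$. Subtracting $(1-\theta)\sum_{i\in S\cap I}\|y_i-f_\rho(x_i)\|^2$ from both sides gives

$$(1-\theta)\sum_{i\in S\cap I}\xi_i(\tilde g_{S\setminus\{i\}})\le\sum_{i\in S}\zeta_i+a_\lambda\|f_\lambda\|_{\mathcal H}^2+8M^2\Gamma_n\le\sum_{i\in S}\zeta_i+9m\varepsilon.$$

For $i\in S\setminus I$ we use $\xi_i(\tilde g_{S\setminus\{i\}})\le4M^2$. Now average over $S$. The bijection $(S,i)\mapsto(S\cup\{i\},i)$ gives

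$$E_S\sum_{i\le m_1,\,i\notin S}\xi_i(\tilde g_S)=E_S\sum_{i\in S}\xi_i(\tilde g_{S\setminus\{i\}})\le C(m\varepsilon+M^2t).\tag{27}$$

For fixed $S$, the function $\tilde g_S$ depends only on the observations indexed by $S$. By Jensen's inequality and (25),

$$E\exp\Big(\eta E_S\sum_{i\le m_1,\,i\notin S}\big(\tfrac12d(\tilde g_S)-\xi_i(\tilde g_S)\big)\Big)\le1.$$

Outside a third event of probability at most $e^{-t}$, this and (27) give

$$E_S\big[(m_1-|S|)\,d(\tilde g_S)\big]\le C(m\varepsilon+M^2t).$$

By Chebyshev's inequality, the sets with $m_1-|S|<m_1/4$ form a fraction at most $4/m_1$ of all $S$. Since $d(\tilde g_S)\le4M^2$ and $M^2/m\le\varepsilon$, the second bound in (26) follows. ∎

The lower bounds use a weighted form of Assouad's construction. Take distinct points $t_0,\dots,t_l\in X$, unit vectors $u_i\in\Lambda$, numbers $\gamma_i\in(0,1]$ and $0<M'\le M$. Suppose that

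$$q_i=\frac1{4m\gamma_i^2}\quad\text{satisfy}\quad\sum_{i=1}^lq_i\le\frac12.$$

For $\omega\in\{-1,1\}^l$ define $\rho_\omega$ as follows. The point $t_i$, $i\ge1$, has mass $q_i$ and label $\pm M'u_i$ with probability $(1\pm\gamma_i\omega_i)/2$. The remaining mass lies at $t_0$, with label $0$.

**Lemma 2.5.** Let $\omega$ be uniform and let $z$ be drawn from $\rho_\omega$. Every estimator satisfies

$$E\,\Delta_{\rho_\omega}(f_z)\ge\frac{lM'^2}{32m},\qquad P\Big(\Delta_{\rho_\omega}(f_z)\ge\frac{lM'^2}{64m}\Big)\ge\frac1{15}.$$

*Proof.* Let $\hat\omega_i$ be the sign of $\langle f_z(t_i)-f_z(t_0),u_i\rangle$, with the sign of zero taken as $1$. Let $H$ be the number of indices with $\hat\omega_i\ne\omega_i$. Keeping in (19) only the pairs that contain $t_0$, we get

$$\Delta_{\rho_\omega}(f_z)\ge\sum_iq_i\|f_z(t_i)-f_z(t_0)-M'\gamma_i\omega_iu_i\|^2\ge\frac{M'^2H}{4m}.$$

If $\omega$ and $\omega'$ differ only at $i$, the Hellinger affinity of $\rho_\omega$ and $\rho_{\omega'}$ is

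$$1-q_i\Big(1-\sqrt{1-\gamma_i^2}\Big)\ge1-\frac1{4m}.$$

By Le Cam's inequality, the two error probabilities of any test between their $m$-fold products sum to at least $\frac12(1-\frac1{4m})^{2m}\ge\frac14$. Thus $EH\ge l/8$. Since $H\le l$, also $P(H\ge l/16)\ge1/15$. ∎

The next lemma finds such a configuration in any RKHS. It uses random selection in the spirit of [6], with probabilities proportional to leverage. The invariance of ranking under constant shifts supplies the base point $t_0$.

**Lemma 2.6.** Let $\tau=1/1536$, $\mu=\delta_{x_1}+\dots+\delta_{x_n}$ and $h_i=h_{\mu,a}(x_i)$. Suppose that $N=\sum_ih_i\ge1/\tau$. Then there are $l\ge\tau N/2$, distinct points $t_0,\dots,t_l$, numbers $\gamma_i\in(0,1]$, unit vectors $u_i$ and functions $f_i\in\mathcal H$ such that $\sum_{i=1}^l\gamma_i^{-2}\le4\tau n$ and, for each $i$,

$$\|f_i\|_{\mathcal H}^2\le\frac2a,\qquad\sum_{j=1}^l\gamma_j^{-2}\|f_i(t_j)-f_i(t_0)-\delta_{ij}\gamma_iu_i\|^2\le\frac1{64}.\tag{28}$$

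*Proof.* By (7), choose $\phi_i=f_i+b_i$ with

$$\|\phi_i(x_i)\|^2=h_i,\qquad\sum_j\|\phi_i(x_j)\|^2+a\|f_i\|_{\mathcal H}^2\le2.$$

Put $\gamma_i=\sqrt{h_i}$ and $u_i=\phi_i(x_i)/\gamma_i$. Let $t_0=x_{j_0}$ with $j_0$ uniform on $\{1,\dots,n\}$. Include each index $i$ in a set $S$ with probability $\tau h_i$, all choices being independent. For $i\in S$ put

$$c_i=\frac{\|\phi_i(t_0)\|^2}{h_i}+\sum_{j\in S\setminus\{i\}}\frac{\|\phi_i(x_j)-\phi_i(t_0)\|^2}{h_j}.$$

This is the sum in (28), taken over the points indexed by $S$. Since $\sum_{j,j'}\|\phi_i(x_j)-\phi_i(x_{j'})\|^2\le4n$, we have $E[c_i\mid i\in S]\le2/(nh_i)+4\tau$. Therefore

$$E\sum_{i\in S}c_i\le2\tau+4\tau^2N\le6\tau^2N,\qquad E|S|=\tau N,\qquad E\sum_{i\in S}h_i^{-1}=\tau n.$$

As $384\tau=1/4$, some outcome satisfies

$$|S|-64\sum_{i\in S}c_i-\frac N{4n}\sum_{i\in S}h_i^{-1}\ge\frac{\tau N}2.$$

Delete the indices with $c_i>1/64$. There are at most $64\sum_{i\in S}c_i$ of them. So the remaining set has at least $l=\lceil\tau N/2\rceil$ elements, and the mean of $h_i^{-1}$ over it is at most $4n/N$. Keep the $l$ indices with the smallest $h_i^{-1}$, and call their points $t_1,\dots,t_l$. Since $l\le\tau N$, we get $\sum_i\gamma_i^{-2}\le4\tau n$. Deleting indices only decreases the $c_i$, so (28) holds.

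It remains to check that the points are distinct. For a kept index, $\|\phi_i(t_0)\|\le\gamma_i/8$, so $x_i\ne t_0$. If two kept indices had $x_i=x_j$, then $h_i=h_j$ and $c_i\ge(7/8)^2$, a contradiction. ∎

The last lemma justifies the comparison with (16).

**Lemma 2.7.** Let $0<\beta,p\le1$. For each $m$ there is a scalar kernel with $k\le1$ such that every estimator has

$$E\,\Delta_\rho(f_z)\ge\frac{M^2}{64}\,m^{-\beta/\min\{1,\beta+p\}}$$

for some $\rho$ with $\mathcal E_\rho(f_\rho)=0$, $\operatorname{tr}L_K^p\le1$ and $\|L_K^{-\beta/2}f_\rho\|_{L^2(\rho_X)}\le M$.

*Proof.* Put $u=m^{-1/\min\{1,\beta+p\}}$ and $l=\lfloor mu^\beta\rfloor$. Then $mu\le1$ and $1\le l\le\min\{m,u^{-p}\}$. On $X=\{t_0,\dots,t_l\}$ let $K(t_i,t_i)=mu$ for $i\ge1$, with all other entries zero.

Use Lemma 2.5 with $\gamma_i=1$ and $M'=M$. The labels are deterministic. The nonzero eigenvalues of $L_K$ equal $u/4$ and there are $l$ of them. So $\operatorname{tr}L_K^p\le1$ and $\|L_K^{-\beta/2}f_\rho\|^2=(4/u)^\beta M^2l/(4m)\le M^2$. Finally, $l/m\ge u^\beta/2$. ∎

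**Proof of Theorem 1.1.**

*Proof of (9).* Apply Lemma 2.3 with $a=a_\lambda$ to $m+1$ independent observations. By (3), $E\ell_i=E\,\mathcal R(\hat f_{z,\lambda})$. Put $L=\mathcal E_\rho(f_\rho)+D$. By (20),

$$E\min J\le(m+1)\mathcal R(g_\lambda)+a_\lambda\|f_\lambda\|_{\mathcal H}^2\le(m+1)L/2.$$

With $\theta=2\Gamma_n/n\le1/2$, Lemma 2.1 and (24) give

$$E\,\mathcal E_\rho(\hat f_{z,\lambda})\le2E\,\mathcal R(\hat f_{z,\lambda})\le\frac{L+16M^2\Gamma_n/m}{1-\theta}\le L+2\theta L+\frac{32M^2\Gamma_n}m.$$

Since $L\le nM^2/m$, we have $2\theta L\le4M^2\Gamma_n/m$, and (9) follows.

*Proof of (10).* Put $t=\log(5/\delta)$ and $m_2=m-m_1\ge m/3$. Condition on the first $m_1$ observations, and assume (26).

Let $\Pi$ be the probability distribution on the pairs $(S,j')$ with weights proportional to $1/(1+j'^2)$. Each weight is at least $2^{-m_1}/(4+4j'^2)$. Identify a pair with its function $g$ in (4), and put

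$$\Xi(g)=\sum_{i>m_1}\xi_i(g),\qquad\Omega=E_\Pi e^{-\eta\Xi(g)}.$$

The weights $w$ have density $e^{-\eta\Xi}/\Omega$ with respect to $\Pi$. By (25), Jensen's inequality and Markov's inequality, with probability at least $1-2e^{-t}$,

$$E_\Pi e^{\eta(m_2d(g)/2-\Xi(g))}\le e^t,\qquad\eta E_S\,\Xi(\tilde g_S)\le\tfrac32\eta m_2E_S\,d(\tilde g_S)+t.$$

The first inequality gives $\frac12\eta m_2E_w\,d(g)\le t-\log\Omega$. Keeping in $\Omega$ only $j'=j$ and $S\subset I$, we obtain

$$\Omega\ge\frac{2^{-(m_1-|I|)}}{4+4j^2}\exp\big(-\eta E_S\,\Xi(\tilde g_S)\big).$$

Therefore

$$E_w\,d(g)\le3E_S\,d(\tilde g_S)+\frac{64M^2}{m_2}\Big(2t+\log(4+4j^2)+m_1-|I|\Big).$$

By (19) and convexity, $\Delta_\rho(\bar f_z)\le2E_w\,d(g)$. Now (26) gives (10), and the total failure probability is at most $5e^{-t}=\delta$.

*Proof of (11).* Put $a'=256\lambda m\le1024a_\lambda$ and $c=\tau/2^{18}$. Since $\Gamma(n,a')\ge\Gamma_n/1024$, some family of at most $n$ points has total leverage $N\ge\Gamma_n/2048$ at the parameter $a'$.

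If $N<1/\tau$, then $c\,\Gamma_n\le1$. In this case (11) holds for any $\rho$ whose labels are zero.

Otherwise apply Lemma 2.6 with $a'$, and form $\rho_\omega$ with $M'=M$. We have $\sum_iq_i\le\tau n/m\le1/2$. Also $\mathcal E_{\rho_\omega}(0)\le2M^2\sum_iq_i\le nM^2/m$, so every $\rho_\omega$ lies in $\mathcal P_n$.

To bound the approximation error, take $f_\omega=M\sum_i\omega_if_i$ and $b=-f_\omega(t_0)$ in (19). Averaging over $\omega$ removes the cross terms, and (28) gives

$$E_\omega D(f_{\rho_\omega},\lambda)\le\frac{2M^2}{4m}\cdot\frac l{64}+\frac{2\lambda M^2l}{a'}=\frac{lM^2}{64m}.$$

By Lemma 2.5, some $\omega$ satisfies

$$E\,\Delta_{\rho_\omega}(f_z)-D(f_{\rho_\omega},\lambda)\ge\frac{lM^2}{64m}\ge c\,\Gamma_n\frac{M^2}m.\qquad∎$$

**Proof of Theorem 1.2.** Put $\lambda_*=r^{1/\beta}$ and $v=\max\{\sigma^2,r\}$. The two terms in (12) say that $(\sigma^2/\lambda_*)^p\le mr$ and $(r/\lambda_*)^p\le mr$, with equality in at least one. Hence

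$$(v/\lambda_*)^p=mr\ge1.\tag{29}$$

(i) Let $B=\max\{1,4(8A)^{1/p}\}$ and $\lambda\in[B\lambda_*,2B\lambda_*]$. Put

$$n=\big\lceil m(\sigma^2+c_\beta\lambda^\beta)/M^2+8mr\big\rceil.$$

Then $\mathcal Q\subset\mathcal P_n$ and $8mr\le n\le Cmv$. By Lemma 2.2, $\Gamma_n\le1+A(4n/(\lambda m))^p$. Using (29), we get $\Gamma_n\le Cmr$ and

$$\frac{\Gamma_n}n\le\frac18+A\Big(\frac4B\Big)^p\frac{(r/\lambda_*)^p}{mr}\le\frac14.$$

Since $D(f_\rho,\lambda)\le Cr$, inequality (9) gives the bound in expectation.

For (13), choose $\lambda=\lambda_j$ in the same interval and use (10). It remains to check that $\log(2+|j|)\le Cmr$. If $\beta<1$, then $|j|\le C\log m$, while $mr$ is at least a positive power of $m$. If $\beta=1$, then $1\le2^j\le2Bmr$.

(ii) Fix a unit vector $e\in\Lambda$, and let $\mathcal H$ consist of the functions $\phi e$ with $\phi$ in the Sobolev space $W_2^{1/s}[0,1]$. Since $1/s>1/2$, this is an RKHS with a continuous kernel. It satisfies (5) by the entropy theorem of Birman and Solomyak [4].

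Take a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. Put $t_i=i/l$ and $\phi_\omega(x)=\sum_{i=1}^l\omega_i\psi(lx-i)$. Then $\phi_\omega(t_0)=0$ and $\phi_\omega(t_i)=\omega_i$. The summands have disjoint supports, so the Sobolev norm of integer order $j\ge0$ is at most $C_jl^j$. By interpolation, $\|\phi_\omega e\|_{\mathcal H}^2\le Cl^{1/p}$.

Replacing $\sigma$ by $\min\{\sigma,1\}$ shrinks $\mathcal Q$ and changes $r$ by a bounded factor. So we may assume $\sigma\le1$, and then $v\le1$. Form $\rho_\omega$ with

$$l=\lceil mr\rceil\le2mr,\qquad\gamma_i^2=r/v,\qquad u_i=e,\qquad M'\le\min\{M,1\}.$$

Then $\sum_iq_i\le v/2\le1/2$. The noise level is zero if $\sigma^2\le r$, and at most $M'^2v\le\sigma^2$ otherwise. Comparing with $0$ and with $M'\sqrt{r/v}\,\phi_\omega e$, and using (29), we obtain

$$D(f_{\rho_\omega},\lambda)\le CM'^2\min\Big\{r,\ \lambda\frac rv(mr)^{1/p}\Big\}=CM'^2r\min\{1,\lambda/\lambda_*\}\le CM'^2\lambda^\beta.$$

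Thus $\rho_\omega\in\mathcal Q$ for a small constant $M'$. By Lemma 2.5, some $\omega$ gives $\Delta_{\rho_\omega}(f_z)\ge M'^2r/64$ with probability at least $1/15>\delta$.

For the confidence term, put $q=\min\{1/2,\log(1/\delta)/(2m)\}$. Let $\rho_\pm$ have mass $q$ at $(1,\pm M'e)$ and the remaining mass at $(0,0)$. Both distributions are noiseless and satisfy $D(f_{\rho_\pm},\lambda)\le CM'^2\min\{1,\lambda\}$. So both lie in $\mathcal Q$ for small $M'$.

With probability $(1-q)^m>e^{-2qm}\ge\delta$, all observations equal $(0,0)$. The estimator then returns the same function under $\rho_+$ and $\rho_-$. By (19), its excess error is at least $2q(1-q)M'^2\ge qM'^2$ under one of them. The larger of the two lower bounds proves (ii). ∎

**Proof of Theorem 1.3.** We follow the operator approach of [8] and estimate the variance by (23). For two independent observations $(x,y)$ and $(x',y')$, put

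$$G=K_x-K_{x'},\qquad T=E\,GG^*=2C_{\rho_X},\qquad W=(T+\lambda)^{-1/2},\qquad\chi=4k^2/\lambda,$$

$$B=WGG^*W,\qquad\psi=WG(y-y'-G^*f_\lambda).$$

Then $\|WG\|^2\le\chi$ and $\|EB\|\le1$. Let $U$ denote the average over ordered pairs of distinct sample indices. The normal equations for $f_{z,\lambda}$ and $f_\lambda$ give

$$(I+UB-EB)\,W^{-1}(f_{z,\lambda}-f_\lambda)=U\psi-E\psi.$$

Expanding the quadratic functional at its minimizer gives $\Delta_\rho(f)+\lambda\|f\|_{\mathcal H}^2=D+\|W^{-1}(f-f_\lambda)\|_{\mathcal H}^2$. Hence

$$\|UB-EB\|\le\tfrac12\quad\Longrightarrow\quad\Delta_\rho(f_{z,\lambda})\le D+4\|U\psi-E\psi\|_{\mathcal H}^2.\tag{30}$$

By Hoeffding's representation [12], $U$ is an average of means over $n=\lfloor m/2\rfloor$ independent pairs. By Minkowski's inequality, it suffices to bound the moments of one such mean.

*The operator term.* We use Rudelson's argument [20]. Let $\hat B=\frac1n\sum_iB_i$ and $Y=\|\hat B-EB\|$. If $\nu$ is the empirical distribution of the $2n$ inputs, then $\hat B\le4WC_\nu W$. By (22), $\hat B$ has at most $N_0u^{-s/2}$ eigenvalues above $u$, where $N_0=c_s(8/\sqrt\lambda)^s/\log2$.

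Put $l=\lceil s+\log((2+2N_0)/\delta)\rceil$. Then

$$\operatorname{tr}\hat B^l\le N_0\int_0^{1+Y}l\,u^{l-1-s/2}\,du\le2N_0(1+Y)^l\le e^l(1+Y)^l.$$

We also have $\sum_iB_i^2\le\chi n\hat B$. Symmetrization and (17) therefore give

$$EY^{2l}\le(8el\chi/n)^l\,E(1+Y)^l.$$

For large $C_0$, condition (14) implies $8el\chi/n\le1/50$. So $y_0=(EY^{2l})^{1/(2l)}$ satisfies $y_0^2\le(1+y_0)/50$, and hence $y_0\le1/(2e)$. By Markov's inequality, the hypothesis in (30) fails with probability at most $e^{-2l}\le\delta/2$.

*The vector term.* Put $\epsilon=y-f_\rho(x)$ and $\epsilon'=y'-f_\rho(x')$. Then $\psi=WG(\epsilon-\epsilon'+w)$, where $w=(f_\rho-f_\lambda)(x)-(f_\rho-f_\lambda)(x')$. We have $E\|w\|^2\le D$ and $\|f_\lambda\|_{\mathcal H}^2\le D/\lambda$. Given $x$ and $x'$, the vectors $\epsilon$ and $\epsilon'$ are independent and centered. Therefore

$$\|\psi\|^2\le8\chi M^2+2\chi^2D,\qquad\sup_{\|f\|_{\mathcal H}\le1}E\langle f,\psi\rangle^2\le16M^2+\chi D,\qquad E\|\psi\|^2\le2V+\chi D,$$

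where $V=E\|WG\epsilon\|^2$.

Let $v(x)=E[\|\epsilon\|^2\mid x]\le M^2$, with mean $\bar v=\mathcal E_\rho(f_\rho)/2$. If $\bar v=0$, then $V=0$. Otherwise consider the measure $\mu=(v+\bar v)\rho_X/(2M^2)$. It satisfies $\mu\le\rho_X$ and $\mu(X)=\bar v/M^2$. Write $G=\bar K_x-\bar K_{x'}$, centered with respect to $\rho_X$. The cross term in $V$ vanishes, so (21) and (23) give

$$V\le\int(v+\bar v)\,h_{\rho_X,\lambda}\,d\rho_X\le2M^2\int h_{\mu,\lambda}\,d\mu\le2M^2\Big(1+A\Big(\frac{\mathcal E_\rho(f_\rho)}{\lambda M^2}\Big)^p\Big).\tag{31}$$

Apply (18) with $q=2\log(2/\delta)$. By (14), $\chi q/m\le8/C_0$. So for $C_0\ge1$, Markov's inequality gives, with probability at least $1-\delta/2$,

$$4\|U\psi-E\psi\|_{\mathcal H}^2\le C\,\frac{V+qM^2}m+\frac C{C_0}D,$$

where $C$ is an absolute constant independent of $C_0$. For large $C_0$, this bound together with (30) and (31) proves (15). ∎
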